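# Nearly Tight Bounds for Orienting Regular Graphs in the Node-Capacitated Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Node-Capacitated Clique, each of $n$ nodes may exchange $O(\log n)$ short messages per round. Augustine et al. showed how to orient a graph of arboricity $a$ with outdegree $O(a)$ in $\widetilde O(a)$ rounds, so that both endpoints of every edge know its direction. We ask whether the nodes can agree on a good orientation with far less than one bit of communication per edge.

For general graphs, we show that the known runtime is optimal up to logarithmic factors. For $\Delta$-regular graphs, we compute an orientation with outdegree at most $a=\lfloor\Delta/2\rfloor+1$, with high probability, in $\widetilde O(\tau)$ rounds, where
$$\tau=\min\{\Delta^{1/2},\ (n^2/\Delta)^{1/3}\}.$$
We prove a matching lower bound of $\widetilde\Omega(\tau)$ rounds for $n$ divisible by $8$ and $\log^5 n\le\Delta\le n/8$. It holds even if outdegree $\Delta/2+c\sqrt\Delta$ is allowed for a small constant $c>0$. Up to logarithmic factors, the complexity therefore rises to $n^{2/5}$ at $\Delta=n^{4/5}$ and then *falls* to $n^{1/3}$ as the graph becomes dense.

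## 1 Introduction

In an overlay network, a node can contact any peer whose address it knows, but all of its traffic passes through one connection of limited bandwidth. Augustine, Ghaffari, Gmyr, Hinnenthal, Kuhn, Li, and Scheideler [1] introduced the *Node-Capacitated Clique* to study graph problems under this restriction. In their model, a node of high degree knows all of its neighbors but has no time to talk to each of them.

The central tool of [1] is an *orientation* of the input graph in which every node knows the directions of all its incident edges. A graph of arboricity $a$ always has an orientation with outdegree at most $a$, and the algorithm of [1] finds one with outdegree $O(a)$ in $O((a+\log n)\log n)$ rounds. This is enough time to send a message for every edge. By contrast, their minimum spanning tree algorithm takes polylogarithmic time. They attribute this in part to the fact that only one endpoint of each edge needs to learn the result.

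Informing both endpoints need not cost a message per edge, however. With a common hash function, the endpoints can give every edge a random direction without communicating. In a $\Delta$-regular graph, this yields outdegree $\Delta/2+O(\sqrt{\Delta\log n})$, which is close to the arboricity $\lfloor\Delta/2\rfloor+1$. We study how much communication it takes to remove the remaining excess.

A typical node has an excess or deficit of about $\sqrt\Delta$ edges, so one might expect the answer to be $\sqrt\Delta$ rounds. This turns out to be right only up to $\Delta=n^{4/5}$. Beyond that point, additional edges make the problem easier.

### 1.1 Model and Problem Statement

There are $n$ nodes with commonly known identifiers $0,\dots,n-1$. They operate in synchronous rounds, and local computation is free. In one round, a node may send and receive $O(\log n)$ messages of $O(\log n)$ bits each, and excess messages are lost. The input is a simple graph $G=(V,E)$ on these nodes, of which each node initially knows its own neighborhood $N(u)$.

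To *compute an orientation*, every node must output a direction for each incident edge, and the two endpoints of every edge must agree. A *$k$-orientation* has maximum outdegree at most $k$. An orientation is *balanced* if the outdegree and indegree of every node differ by at most $2$.

We write $\Delta$ for the maximum degree and call $G$ *nearly regular* if all degrees are at least $\Delta/2$. By the formula of Nash-Williams [13], a $\Delta$-regular graph with $\Delta\ge1$ has arboricity $a=\lfloor\Delta/2\rfloor+1$. A balanced orientation of a regular graph is therefore an $a$-orientation.

### 1.2 Related Work

Balanced orientations can be obtained from Euler partitions [5]. Simulating the standard parallel method takes $\widetilde O(\Delta)$ rounds in our model, and we are not aware of a faster previous algorithm. In the LOCAL model, the problem is known as directed degree splitting [6, 7, 12], and it has also been studied with advice [2]. That model allows communication over all edges at once.

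The closest algorithmic result is due to Latypov, Lenzen, and Uitto [10]. They compute a maximal matching in $\widetilde O(\sqrt\Delta)$ rounds of the Node-Capacitated Clique when all degrees lie in $[\Delta-\sqrt\Delta,\Delta]$. Like them, we use shared randomness to set aside a sparse part of the graph for the final stages. Pai et al. [15] use shared randomness to avoid communication over most edges when coloring a graph.

Lower bounds for the Node-Capacitated Clique are known for spanners [18] and triangle listing [20]. They bound the information that individual nodes must send or receive, as do the bounds for spanning trees in the $k$-machine model [9]. Our bound for general graphs is of this kind. For regular graphs, we instead analyze what the endpoints of the edges can *agree* on.

Our algorithm borrows diffusive load balancing [4] and bitwise flow rounding [3]. The lower bound uses four known tools:

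- one-shot compression of correlated variables [8, 11];
- prediction from a random set of coordinates, as in correlation rounding [17];
- entropy bounds on selection bias [19];
- Maurey's sampling argument [16].

### 1.3 Our Contribution

Throughout the paper, $\tau=\tau(n,\Delta)=\min\{\Delta^{1/2},(n^2/\Delta)^{1/3}\}$. Table 1 summarizes our results.

| Problem | Graphs | Rounds | Section |
|---|---|---|---|
| $O(a)$-orientation | general, $a$ up to $\Theta(n)$ | $\Omega(a/\log^2 n)$ | 3 |
| Balanced orientation | nearly regular | $\widetilde O(\tau)$ | 4 |
| $(\Delta/2+c\sqrt\Delta)$-orientation | $\Delta$-regular | $\Omega(\tau/\log^3 n)$ | 5 |

*Table 1. The algorithm succeeds with high probability. The lower bounds allow error probability $1/3$. In the last row, $c>0$ is a small constant, $n$ is divisible by $8$, and $\log^5n\le\Delta\le n/8$.*

The algorithm beats $\sqrt\Delta$ by adjusting edges in *bundles*. A bundle consists of the edges between two small random sets of nodes, and one number controls all of them. In a dense graph, each number that a node receives then affects many of its edges.

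The lower bound shows that nothing substantially better is possible. We prove that short messages force the agreed directions to be close to a pattern that can be described with a small constant times $n$ bits. Such a pattern cannot cancel $n$ independent fluctuations, and the deviations from it are too weak to do so.

This argument uses only the total amount of communication. In the range of the last row of Table 1, it therefore also shows that an $a$-orientation of a regular graph takes $\widetilde\Theta(n\tau)$ messages in the Congested Clique, for algorithms with polynomially many rounds.

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

The symbols $\widetilde O$, $\widetilde\Omega$, and $\widetilde\Theta$ hide factors polylogarithmic in $n$, and we assume that $n$ is sufficiently large. By *w.h.p.* we mean probability $1-n^{-c}$ for an arbitrarily large constant $c$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $e_u$ for the unit vector of node $u$.

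**Flows.** A *flow* $f$ assigns values $f(u,v)=-f(v,u)$ to the edges of $G$. Its *divergence* is $\operatorname{div}f(u)=\sum_{v\in N(u)}f(u,v)$. An orientation is a flow with values $\pm1$, and its divergence is outdegree minus indegree. Let $L$ be the Laplacian of $G$. Then $\|L\|\le2\Delta$, and for every vector $z$,
$$\langle\operatorname{div}f,z\rangle=\sum_{\{u,v\}\in E}f(u,v)(z_u-z_v),\qquad \langle z,Lz\rangle=\sum_{\{u,v\}\in E}(z_u-z_v)^2.$$
Hoeffding's inequality gives the following.

**Lemma 2.1.** *Let $f$ be a random flow whose values on distinct edges are independent, have mean zero, and lie in $[-2,2]$. For every fixed $z$, w.h.p., $|\langle\operatorname{div}f,z\rangle|=O(\sqrt{\langle z,Lz\rangle\log n})$. If $f$ is supported on a fixed subgraph of maximum degree $\Delta'$, then $\|\operatorname{div}f\|_\infty=O(\sqrt{\Delta'\log n})$, w.h.p.*

**Diffusion.** Define
$$P=I-\frac{L}{4\Delta},\qquad T=2\lceil\log^2n\rceil,\qquad h_j=0.9^j+\frac3{\sqrt\Delta}.$$
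A superscript $T$ always denotes a power.

**Lemma 2.2.** *Let $G$ be nearly regular. Let $Q$ be a symmetric, positive semidefinite, stochastic matrix with $\|Q-P\|\le1/T$, for example $Q=P$. Then $\|Q^je_u\|\le h_j$ for all $u$ and $j$, and $z=Q^Te_u$ satisfies $\langle z,Lz\rangle=O(1/T)$.*

*Proof.* The diagonal entries of $P$ lie in $[0,7/8]$, and every column of its off-diagonal part has norm at most $1/(4\sqrt\Delta)$. Every probability vector $w$ therefore satisfies $\|Qw\|\le0.9\|w\|+1/(4\sqrt\Delta)$. The first claim follows by induction.

Since $\lambda^T(1-\lambda)\le1/T$ for $\lambda\in[0,1]$, we have $\langle z,(I-Q)z\rangle\le\|Q^{T/2}e_u\|^2/T$. Hence
$$\langle z,Lz\rangle=4\Delta\langle z,(I-P)z\rangle\le4\Delta\,(h_{T/2}^2+h_T^2)/T=O(1/T).\qquad\square$$

**Entropy.** We denote entropy and mutual information, in bits, by $H$ and $I$. We use four facts about finite random variables.

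- **(E1)** $\sum_iH(Y_i\mid Z,(Y_j)_{j\ne i})\le H(Y_1,\dots,Y_t\mid Z)$. This follows from the chain rule.
- **(E2)** If $Y$ has at most two possible values given $Z$, then guessing the more likely one fails with probability at most $H(Y\mid Z)$.
- **(E3)** If $\mathrm E\,e^{\Phi(Y,z)}\le1$ for every fixed $z$, then $\mathrm E\,\Phi(Y,Z)\le H(Z)$, however $Z$ depends on $Y$. Indeed, if $\pi$ is the distribution of $Z$, then $\mathrm E[\pi(Z)e^{\Phi(Y,Z)}]\le1$, and Jensen's inequality applies.
- **(E4)** (Li and El Gamal [11].) For every pair $(D,Y)$ there are a random variable $\omega$ independent of $D$ and a function $\varphi$ such that $(D,\varphi(D,\omega))$ has the distribution of $(D,Y)$ and
$$H(\varphi(D,\omega)\mid\omega)\le I(D;Y)+\log(I(D;Y)+1)+4.$$

### 2.2 Communication Primitives

**Aggregation and Multicast.** We use the following consequences of the primitives in [1, Section 2.2]. A global maximum can be computed and broadcast in $O(\log n)$ rounds, so we may assume that $\Delta$ is known.

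Next, suppose we are given $\widetilde O(n)$ commonly known groups of nodes. Every node belongs to at most $\ell$ groups and holds one $O(\log n)$-bit number for each of them. Then every node can learn the sums of all its groups in $\widetilde O(\ell)$ rounds, w.h.p. To do so, we distribute the groups evenly over the nodes as targets, aggregate the sums, and multicast them back in polylogarithmically many batches.

**Shared Randomness.** We describe the algorithm with an unlimited shared random string. Newman's argument [14] removes this assumption. There are at most $2^{n^2}$ inputs, so by a Chernoff bound some list of polynomially many strings preserves the success probability on every input up to $n^{-c}$. The nodes find the first such list by local computation, and node $0$ broadcasts a random index into it.

**Rounding Problem.** We are given a flow $f$ with values in $[-1,1]$ on a subgraph $F$ of maximum degree $\Delta_F$. All values are multiples of $2^{-\beta}$, where $\beta=O(\log n)$, and both endpoints of an edge know its value. The goal is to compute an orientation of $F$ whose divergence differs from $\operatorname{div}f$ by less than $2$ at every node.

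**Lemma 2.3.** *The Rounding Problem can be solved in $\widetilde O(\Delta_F)$ rounds, w.h.p.*

*Proof.* We first show how to orient any subgraph of $F$ with divergence in $\{-1,0,1\}$. Every node pairs up its incident edges, leaving at most one unpaired. This splits the subgraph into trails, and each trail gives two oppositely directed lists of arcs. By pointer jumping, every arc learns the smallest arc identifier in its list. Each trail then adopts the direction with the smaller minimum.

Each of the $O(\log n)$ jumping steps makes a node send and receive $O(\Delta_F)$ messages. Sending every message in a random one of $\Delta_F$ rounds respects the capacities, w.h.p.

Now let $\psi=(1+f)/2$. For $j=\beta+1,\dots,1$, orient in this way the edges on which $\psi$ is an odd multiple of $2^{-j}$. Add $2^{-j}$ to $\psi$ in the chosen direction and subtract it in the opposite direction. The values stay in $[0,1]$ and end up integral. The divergence of $2\psi-1$ changes by at most $\sum_j2\cdot2^{-j}<2$ at every node. $\square$

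## 3 Orientations of General Graphs

We first show that some restriction on the input graph is needed to improve substantially on [1].

**Construction.** Fix a constant $c\ge1$ and let $K=16\lceil c\rceil$. For $2\le\alpha\le n/(2K^2)$, take a *top* set $B$ of $\alpha$ nodes, *middle* sets $M_1,\dots,M_K$ of $\alpha$ nodes each, and *bottom* sets $L_1,\dots,L_K$ of $K\alpha$ nodes each. Join every node of $M_i$ to every node of $B\cup L_i$. Leave all other nodes isolated, and assign the identifiers uniformly at random.

The graph is $\alpha$-degenerate and contains $K_{\alpha,\alpha}$. Hence $\alpha/2\le a\le\alpha$.

**Analysis.** In a $ca$-orientation, at most $c\alpha^2$ edges leave $B$. At most $2c\alpha$ of the $K\alpha$ middle nodes therefore have fewer than $\alpha/2$ out-neighbors in $B$.

Consider an $r$-round algorithm with success probability $2/3$. By averaging, we can fix its random bits and a middle node $u$ such that the following holds with probability at least $1/3$: the node $u$ outputs at most $c\alpha$ out-neighbors, and at least $\alpha/2$ of them lie in $B$.

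Given the identifier and neighborhood of $u$, the set $B$ is a uniformly random $\alpha$-subset of its $(K+1)\alpha$ neighbors. A fixed output thus has the above property with probability at most $2^\alpha(c/K)^{\alpha/2}\le2^{-\alpha}$. The messages received by $u$ select among $2^{O(r\log^2n)}$ outputs, so $2^{O(r\log^2n)}\ge2^\alpha/3$. This proves the following theorem.

**Theorem 3.1.** *For every constant $c\ge1$ there is a constant $c'>0$ such that the following holds for $2\le\alpha\le c'n$. Computing a $ca$-orientation with probability $2/3$ on all graphs of arboricity $a\in[\alpha/2,\alpha]$ takes $\Omega(\alpha/\log^2n)$ rounds.*

## 4 Computing a Balanced Orientation

In this section, $G$ is nearly regular. The algorithm starts from a random orientation, whose divergence is about $\sqrt\Delta$ per node. By Lemmas 2.1 and 2.2, applying the diffusion matrix $P$ to this vector $T$ times reduces every entry to $o(1)$.

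An exact diffusion step needs a message for every edge, so we use two cheaper substitutes. The first moves flow along bundles and reduces the divergence to $\widetilde O(\tau)$. The second diffuses what remains over a sparse random subgraph, on which we finally round the flow.

We describe the algorithm with real numbers. Truncating transmitted values to sufficiently many, but $O(\log n)$, bits adds an arbitrarily small inverse polynomial error per step. This does not affect the bounds below.

### 4.1 Steering Problem

Assume $\Delta>n^{4/5}$, so that $\tau=(n^2/\Delta)^{1/3}$. In the *Steering Problem*, every node $u$ holds the entry $r_u$ of a vector $r$ with sum zero. The goal is to agree on a flow whose divergence is approximately $Pr-r$. Let
$$p=\frac\tau n,\qquad J=n\lceil\log^8n\rceil,\qquad \eta=\frac1{4\Delta Jp^2(1-p)}.$$
Note that $n^{1/3}\le\tau\le n^{2/5}$ and $n^{1/5}\le p\Delta\le\tau$.

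A *bundle* is a pair $x,y\in\{0,1\}^V$ whose entries are independently $1$ with probability $p$. Its *members* are the nodes $u$ with $x_u=1$ or $y_u=1$. It defines the flow
$$g_{x,y}(u,v)=x_uy_v-x_vy_u,$$
and it *contains* the edges on which this flow is nonzero.

In a *steering step*, the nodes draw $J$ fresh bundles from the shared random string. The members of each bundle learn the sum $\langle x,r\rangle$. The flow of the step is
$$-\eta\sum_{(x,y)}\langle x,r\rangle\,g_{x,y},$$
and we write $r'$ for $r$ plus the divergence of this flow.

Both endpoints of an edge are members of every bundle that contains it, so both can compute its flow. W.h.p., every node is a member of $O(Jp)=O(\tau\log^8n)$ bundles. The step therefore takes $\widetilde O(\tau)$ rounds.

Call a bundle *typical* if it satisfies three conditions:

- the supports of $x$ and $y$ have size at most $2\tau$;
- every node has at most $2p\Delta$ neighbors in each support;
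- $|\langle x,r\rangle|\le c\sqrt{\tau\log n}\,\|r\|_\infty$, for a sufficiently large constant $c$.

Since $r$ has sum zero, the Chernoff and Bernstein inequalities show that a bundle is typical w.h.p.

**Lemma 4.1.** *For every fixed $r$ with sum zero and every fixed $z$, w.h.p.,*
$$|\langle r'-Pr,z\rangle|=O\big(\|r\|_\infty\|z\|/\log^3n\big).$$

*Proof.* We may assume $\|r\|_\infty=\|z\|=1$. As $r$ has sum zero, $\mathrm E[\langle x,r\rangle x_u]=p(1-p)r_u$. Hence
$$\mathrm E[\langle x,r\rangle\,g_{x,y}(u,v)]=p^2(1-p)(r_u-r_v),$$
and so $\mathrm E\,r'=r-Lr/(4\Delta)=Pr$.

Let $Y=\langle\operatorname{div}g_{x,y},z\rangle$. Then $Y=\langle x,By\rangle$, where $B_{uv}=z_u-z_v$ for adjacent $u,v$ and $B_{uv}=0$ otherwise. The matrix $B$ is antisymmetric, $B\mathbf 1=Lz$, and $\sum_{u,v}B_{uv}^2=2\langle z,Lz\rangle$. Expanding the square with $\mathrm E[x_ux_w]=p^2+p(1-p)[u=w]$, and likewise for $y$, gives
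$$\mathrm E\,Y^2\le2p^3\|Lz\|^2+2p^2\langle z,Lz\rangle\le12p^3\Delta^2.$$
For a typical bundle, $\operatorname{div}g_{x,y}$ has at most $4\tau$ nonzero entries, each of absolute value at most $2p\Delta$. In that case $|Y|\le4p\Delta\sqrt\tau$.

Replace the term $\langle x,r\rangle Y$ by zero whenever the bundle is not typical. W.h.p. this changes no term. Since the terms are polynomially bounded, it changes their means by an arbitrarily small inverse polynomial.

The $J$ resulting terms are independent. Each has absolute value $O(p\Delta\tau\sqrt{\log n})$ and variance $O(p^3\Delta^2\tau\log n)$. By Bernstein's inequality, w.h.p., $\eta$ times their sum deviates from its mean by
$$\eta\cdot O\Big(\Delta\sqrt{Jp^3\tau}\,\log n+p\Delta\tau\log^{3/2}n\Big)=O\Big(\sqrt{n/J}\,\log n+(n/J)\log^{3/2}n\Big).$$
This is $O(\log^{-3}n)$. $\square$

### 4.2 Details of the Algorithm

The algorithm has four stages.

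**Stage 1: Orient at Random.** Using shared randomness, every edge joins the *reserve* $F$ independently with probability $q=\min\{1,\tau\log^8n/\Delta\}$. Every other edge receives an independent uniform direction. Let $\sigma$ be the resulting flow, which is zero on $F$, and let $r_0=\operatorname{div}\sigma$.

**Stage 2: Steer.** This stage is skipped if $\Delta\le n^{4/5}$. Otherwise, the nodes perform $T$ steering steps, obtaining vectors $r_1,\dots,r_T$ from $r_0$. Let $f$ be the sum of the flows of these steps, so that $r_T=r_0+\operatorname{div}f$.

Let $E'$ be the set of edges outside $F$ that are contained in some bundle. Every edge of $E'$ discards its old direction. It then draws a new independent direction $\sigma'(u,v)\in\{\pm1\}$ with mean $f(u,v)$, again from shared randomness. Every edge of $F$ takes the fractional value $f(u,v)$.

**Stage 3: Diffuse in the Reserve.** Let $b$ be the divergence of the current flow, let $L_F$ be the Laplacian of $(V,F)$, and let $Q=I-L_F/(4q\Delta)$. By communicating over the edges of $F$, the nodes compute $b_j=Q^jb$ for $j\le T$. Every edge $\{u,v\}\in F$ adds
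$$-\frac1{4q\Delta}\sum_{j<T}\big(b_j(u)-b_j(v)\big)$$
to its flow from $u$ to $v$. The divergence is now $Q^Tb$.

**Stage 4: Round.** The nodes apply Lemma 2.3 to the flow on $F$.

### 4.3 Analysis

We first show that the errors of the steering steps do not accumulate.

**Lemma 4.2.** *In Stage 2, w.h.p., $\|r_j\|_\infty=O(h_j\sqrt{\Delta\log n})$ for all $j\le T$, and $\|r_T\|_\infty=O(1/\sqrt{\log n})$.*

*Proof.* Let $\xi_i=r_{i+1}-Pr_i$. Then
$$r_j(u)=\langle r_0,P^je_u\rangle+\sum_{i<j}\langle\xi_i,P^{j-1-i}e_u\rangle.\tag{1}$$
We apply Lemma 2.1 to the first term, conditioned on $F$. We apply Lemma 4.1 to each term of the sum, conditioned on everything before the corresponding step. Together with Lemma 2.2, this shows that for some constant $c$, w.h.p.,
$$\|r_j\|_\infty\le c\,h_j\sqrt{\Delta\log n}+O(\log^{-3}n)\sum_{i<j}\|r_i\|_\infty h_{j-1-i}.$$
We have $h_ih_{j-1-i}\le3h_j$ and $T=O(\log^2n)$. Induction on $j$ now gives $\|r_j\|_\infty\le2c\,h_j\sqrt{\Delta\log n}$. It also shows that the sum in (1) is $O(h_j\sqrt{\Delta/\log n})$.

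For $j=T$, this sum is $O(1/\sqrt{\log n})$, because $h_T=O(1/\sqrt\Delta)$. The first term of (1) is then $O(\sqrt{(\log n)/T})$, by Lemma 2.1 and the second claim of Lemma 2.2. $\square$

The next lemma shows that the new directions in Stage 2 are well defined. This is where the value of $\tau$ comes from.

**Lemma 4.3.** *In Stage 2, w.h.p., $|f|\le1/2$ on every edge, and $E'$ has maximum degree $O(\tau^2\log^{10}n)$.*

*Proof.* W.h.p., all bundles are typical. By Lemma 4.2 and the identity $\tau^{3/2}\sqrt\Delta=n$, the flow that one bundle puts on an edge is at most
$$\eta\cdot O\big(\sqrt{\tau\Delta}\,\log n\big)=O\Big(\frac{n^2\log n}{J\tau^{3/2}\sqrt\Delta}\Big)=O(\log^{-7}n).$$
In expectation, an edge is contained in at most $2TJp^2=\widetilde O(\tau^2/n)=o(1)$ bundles. It is thus contained in $O(\log n)$ bundles w.h.p., which gives the first claim.

Every node is a member of $O(TJp)=O(\tau\log^{10}n)$ bundles, and each contains at most $4p\Delta\le4\tau$ of its edges. This gives the second claim. $\square$

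**Lemma 4.4.** *W.h.p., $F$ has maximum degree $\widetilde O(\tau)$. After Stage 3, w.h.p., all flow values lie in $[-1,1]$ and the divergence of every node has absolute value at most $1/2$.*

*Proof.* If $q=1$, then $\Delta$ is polylogarithmic, Stage 2 is skipped, and the flow is zero. Assume therefore that $q\Delta=\tau\log^8n$.

W.h.p., $F$ has maximum degree at most $2q\Delta$, so $Q$ is stochastic and positive semidefinite. The matrix $L_F-qL$ is a sum of independent symmetric matrices, one per edge, with mean zero and norm at most $2$. The sum of their expected squares has norm at most $2q\|L\|\le4q\Delta$. The matrix Bernstein inequality [21] gives
$$\Pr\big[\|L_F-qL\|\ge t\big]\le2n\exp\Big(-\frac{t^2/2}{4q\Delta+2t/3}\Big).$$
Hence $\|Q-P\|=O(\sqrt{\log n/(q\Delta)})\le1/T$, w.h.p. Fix such a reserve $F$, so that Lemma 2.2 applies to $Q$.

If Stage 2 is skipped, then $b=\operatorname{div}\sigma$. Otherwise,
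$$b=r_T-\operatorname{div}(\sigma|_{E'})+\operatorname{div}\big((\sigma'-f)|_{E'}\big).$$
Lemma 2.1 applies to each of these three flows. For $\sigma$ this is immediate. For $\sigma|_{E'}$, we condition on the bundles, which determine $E'$ and are independent of $\sigma$. For $(\sigma'-f)|_{E'}$, we condition on everything before the choice of $\sigma'$.

Take $z=Q^Te_u$, which depends only on $F$ and $u$. By Lemmas 2.1 and 2.2, each of these flows contributes $O(1/\sqrt{\log n})$ to $(Q^Tb)_u=\langle b,z\rangle$, w.h.p. The same holds for $r_T$ by Lemma 4.2, since $z$ is a probability vector. This bounds the divergence.

The second part of Lemma 2.1, together with Lemmas 4.2 and 4.3, gives $\|b\|_\infty=O(\tau\log^{5.5}n)$ in both cases. Since $Q$ is stochastic, Stage 3 changes the flow on an edge by at most $T\|b\|_\infty/(2q\Delta)=o(1)$. Before that stage, all values on $F$ lie in $[-1/2,1/2]$. $\square$

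After Stage 4, the divergence of every node is an integer of absolute value less than $5/2$. Stage 1 needs no communication, and each of the other stages takes $\widetilde O(\tau)$ rounds. We obtain the main result of this section.

**Theorem 4.5.** *The algorithm computes a balanced orientation of any nearly regular graph in $\widetilde O(\min\{\Delta^{1/2},(n^2/\Delta)^{1/3}\})$ rounds, w.h.p. If the graph is regular, the result is an $a$-orientation.*

## 5 A Lower Bound for Regular Graphs

We treat the messages received by a node as advice from an oracle that knows the entire graph. We first study which orientations of a random bipartite graph the nodes can agree on with little advice. We then complete this graph to a regular one.

### 5.1 Agreement Problem

Let $U$ and $W$ be disjoint sets of the same even size $m$. Let $A\in\{0,1\}^{U\times W}$ have independent entries with mean $\rho\le1/2$, and assume $d=\rho m\ge1$. We write $A_u$ for row $u$, $A_{\cdot v}$ for column $v$, and $A_{uX}$ for the restriction of row $u$ to $X\subseteq W$.

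An *agreement of cost $k\ge1$* consists of *advice* $M_w$ for every $w\in U\cup W$ and a matrix $C\in\{0,\pm1\}^{U\times W}$. All of these are functions of $A$, and they satisfy the following conditions:

1. $C_{uv}\ne0$ if and only if $A_{uv}=1$.
2. Each row $C_u$ is a function of $(A_u,M_u)$, and each column $C_{\cdot v}$ is a function of $(A_{\cdot v},M_v)$.
3. $\sum_wH(M_w)\le km$.

For a matrix $B$, let $|B|$ be the number of its nonzero entries. Let $|B|_A$ count only those at positions where $A_{uv}=1$. Finally, let $\|B\|_{\mathrm{row}}=\sum_u|\sum_vB_{uv}|$.

A node may use its whole neighborhood to interpret its advice. The first two lemmas show that this is of little use, because the other endpoints must reach the same result.

**Lemma 5.1.** *For every $X\subseteq W$, we have $\sum_uH(C_{uX}\mid A_{uX})\le2km$.*

*Proof.* Let $\bar X=W\setminus X$ and $M_X=(M_v)_{v\in X}$. We have
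$$H(C_{uX}\mid A_{uX})=H(C_{uX}\mid A_u)+I(C_{uX};A_{u\bar X}\mid A_{uX}).$$
The first term is at most $H(M_u)$. The pair $(C_{uX},A_{uX})$ is determined by $M_X$ and the submatrix $A_{UX}$. The second term is therefore at most
$$I(M_X,A_{UX};A_{u\bar X})=I(M_X;A_{u\bar X}\mid A_{UX}).$$
Given $A_{UX}$, the vectors $A_{u\bar X}$ are independent. These terms thus sum to at most $H(M_X)\le km$. $\square$

**Lemma 5.2.** *There are matrices $R,S\in\{\pm1\}^{U\times W}$, both functions of $A$, such that each of*
$$\sum_uH(R_u),\qquad\sum_vH(S_{\cdot v}),\qquad\mathrm E|R-C|_A,\qquad\mathrm E|S-C|_A$$
*is $O(km)$.*

*Proof.* By symmetry it suffices to construct $R$. Let $X\subseteq W$ have size $m/2$. For $v\notin X$, let $g_{uv}$ be the more likely value of $C_{uv}$ given $(A_{uX},C_{uX})$ and the event $A_{uv}=1$. By (E2),
$$\Pr[A_{uv}=1,\ g_{uv}\ne C_{uv}]\le H(C_{uv}\mid A_{u,X\cup\{v\}},C_{uX}).$$
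Let $\mathrm{err}(X)$ be the sum of these probabilities over all $u$ and all $v\notin X$.

If $X$ and $v\notin X$ are uniformly random, then $v$ is a uniformly random element of $X\cup\{v\}$. Applying (E1) and Lemma 5.1 to this set shows that the average of $\mathrm{err}(X)$ is at most $\frac{m/2}{m/2+1}\cdot2km$. We can therefore fix $X$ with $\mathrm{err}(X)+\mathrm{err}(\bar X)\le4km$.

The vector $g_u=(g_{uv})_{v\in\bar X}$ may have large entropy, but it carries little information about $D_u=(A_{u\bar X},C_{u\bar X})$. Indeed, $g_u$ is a function of $(A_{uX},C_{uX})$, and $A_{uX}$ is independent of $A_{u\bar X}$. Hence
$$I(g_u;D_u)\le H(C_{uX}\mid A_{uX})+H(C_{u\bar X}\mid A_{u\bar X}).$$
By Lemma 5.1, these quantities sum to at most $4km$.

Apply (E4) to $(D_u,g_u)$. The vector $\varphi(D_u,\omega)$ makes the same expected number of errors on the edges of $u$ as $g_u$ does. Fix $\omega$ so that the entropy of this vector plus its expected number of errors is at most the average over $\omega$, and let $R_{u\bar X}=\varphi(D_u,\omega)$. Summed over $u$, the entropies and errors are $O(km)$. We define $R_{uX}$ in the same way, with $X$ and $\bar X$ exchanged. $\square$

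Unlike $C$, the matrices $R$ and $S$ assign directions to all pairs, including the non-edges. The next lemma lets us pass between edges and pairs. We write $\circ$ for the entrywise product, and $A-\rho$ for the matrix with entries $A_{uv}-\rho$.

**Lemma 5.3.** *Let $B\in\{0,\pm2\}^{U\times W}$ be a function of $A$ with $H(B)\le h$. Then*

*(a) $\mathrm E|B|_A=O(\rho\,\mathrm E|B|+h)$ and $\rho\,\mathrm E|B|=O(\mathrm E|B|_A+h)$;*

*(b) $\mathrm E\|(A-\rho)\circ B\|_{\mathrm{row}}=O\big(\sqrt{\rho\,\mathrm E|B|\,(h+m)}+h+m\big)$.*

*Proof.* For fixed $B$, the variable $|B|_A$ is binomial with mean $\rho|B|$. Part (a) follows from (E3) with $\Phi=|B|_A-(e-1)\rho|B|$ and with $\Phi=(1-1/e)\rho|B|-|B|_A$.

For (b), let $s_u\in\{\pm1\}$ be the sign of the $u$-th row sum of $(A-\rho)\circ B$. Then $H(B,s)\le h+m$. For $0<\theta\le1/2$, let
$$\Phi=\theta\sum_{u,v}s_u(A_{uv}-\rho)B_{uv}-4\theta^2\rho|B|.$$
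Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E\,e^\Phi\le1$ for every fixed $(B,s)$. By (E3), the expectation in (b) is at most $4\theta\rho\,\mathrm E|B|+(h+m)/\theta$. Optimizing $\theta$ gives the claim. $\square$

By Lemma 5.2, both $H(R-S)$ and $\mathrm E|R-S|_A$ are $O(km)$. Lemma 5.3(a) then yields
$$\mathrm E|R-S|=O(km/\rho).\tag{2}$$

### 5.2 A Short Description of the Orientation

The matrix $S$ has columns of low entropy, and by (2) it is close to a matrix with rows of low entropy. It can therefore be predicted from a few of its columns. Let $\ell=\log m$.

**Lemma 5.4.** *For every integer $1\le t<m$ there is a matrix $S^{(t)}\in\{\pm1\}^{U\times W}$, a function of $A$, with*
$$H(S^{(t)})=O(tk)\qquad\text{and}\qquad\mathrm E|S^{(t)}-S|=O\big(m^2(k/t+k\ell/d)\big).$$

*Proof.* Choose a uniformly random set $X$ of $t$ columns, and let $S^{(t)}_{uv}$ be the more likely value of $S_{uv}$ given $S_{uX}$. Then $H(S^{(t)})\le\sum_{v\in X}H(S_{\cdot v})$, which is $O(tk)$ on average over $X$.

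A bit that equals $1$ with probability $x$ has entropy at most $x\ell+O(1/m)$. By (2), the average of $H(R_{uv}S_{uv})$ over all pairs is therefore $O(k\ell/d)$. For every set $Y$ of $t+1$ columns,
$$H(S_{uY})\le H(R_u)+\sum_{v\in Y}H(R_{uv}S_{uv}).$$
By (E1), the average of $H(S_{uv}\mid S_{uX})$ over $u$, $X$, and $v\notin X$ is thus $O(k/t+k\ell/d)$. By (E2), this also bounds the average error probability outside $X$. There are no errors in $X$. Markov's inequality lets us fix an $X$ that satisfies both claims. $\square$

We now describe the row sums of $C$ up to an error that is small compared with $\sqrt d$.

**Lemma 5.5.** *For every $\gamma\in(0,1)$ there is a $\kappa>0$ such that the following holds whenever $k\le\kappa\,\tau(m,d)/\ell$. There is a function $Z$ of $A$ with $H(Z)\le\gamma m$ that determines a matrix $\widehat C\in\{\pm1\}^{U\times W}$ and a vector $\mu\in\mathbb R^U$ with*
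$$\mathrm E|\widehat C-C|_A\le\gamma md\qquad\text{and}\qquad\mathrm E\sum_u\Big|\sum_vC_{uv}-\langle A_u,\widehat C_u\rangle-\mu_u\Big|\le\gamma m\sqrt d.$$

*Proof.* Let $t=\lfloor\gamma'm/k\rfloor$, where $\gamma'$ is a sufficiently small constant multiple of $\gamma$. For small $\kappa$ we have $1\le t<m$. The constants in the error bounds below may depend on $\gamma$, but not on $\kappa$.

We use a coarse predictor $\widehat C=S^{(t)}$ and a fine predictor $C'=S^{(\lceil d\rceil)}$. With $K=k^2+k\ell/\rho$, Lemma 5.4 gives
$$\mathrm E|\widehat C-S|=O(mK),\qquad\mathrm E|C'-S|=O(mk\ell/\rho),\qquad H(\widehat C,C')=O(m+dk).$$
We decompose $C$ as
$$C=A\circ\widehat C+\rho(S-\widehat C)+(C-A\circ C')+\rho(C'-S)+(A-\rho)\circ(C'-\widehat C).\tag{3}$$
The row sums of the first term are $\langle A_u,\widehat C_u\rangle$. We estimate the row sums of the second term and show that the other terms are small.

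*Second term.* Sample columns $v_1,\dots,v_t$ independently and uniformly. Let $Z=(\widehat C,S_{\cdot v_1},\dots,S_{\cdot v_t})$ and
$$\mu_u=\frac{\rho m}t\sum_{i=1}^t(S-\widehat C)_{uv_i}.$$
For fixed $A$, this is an unbiased estimate of the $u$-th row sum of $\rho(S-\widehat C)$, with variance at most $4\rho^2(m/t)\,|S_u-\widehat C_u|$. Since $m/t=O(k)$, the Cauchy–Schwarz inequality bounds the expected total error by
$$O\big(m\rho\sqrt{kK}\big)=O\big(m(\rho k^{3/2}+k\ell)\big).$$
On average over the sample, $H(Z)$ is at most an absolute constant times $tk$. We fix a sample for which both bounds hold up to a factor of $3$. By the choice of $\gamma'$, we then have $H(Z)\le\gamma m$.

*Third and fourth terms.* We have $\|C-A\circ C'\|_{\mathrm{row}}\le2|C-S|_A+2|S-C'|_A$. By Lemmas 5.2 and 5.3(a), this has expectation $O(mk\ell)$. The same bound holds for $\|\rho(C'-S)\|_{\mathrm{row}}\le2\rho|C'-S|$.

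*Fifth term.* By Lemma 5.3(b) and $d=\rho m$, the expectation of $\|(A-\rho)\circ(C'-\widehat C)\|_{\mathrm{row}}$ is
$$O\big(m\sqrt{\rho K(1+\rho k)}+mk\big)=O\big(m(\rho k^{3/2}+k\ell)\big).$$

The total error in (3) is thus $O(m(\rho k^{3/2}+k\ell))$. The two terms in the definition of $\tau$ give
$$k\ell\le\kappa\sqrt d\qquad\text{and}\qquad\rho k^{3/2}\le\frac dm\cdot\kappa^{3/2}\frac m{\sqrt d}=\kappa^{3/2}\sqrt d.$$
This proves the second claim for small $\kappa$. For the first claim, Lemmas 5.2 and 5.3(a) give $\mathrm E|\widehat C-C|_A=O(\rho mK+km)=O(\kappa md)$. $\square$

### 5.3 From Random Graphs to Regular Graphs

Let $n$ be divisible by $8$ and let $\log^5n\le\Delta\le n/8$. Set $m=n/4$ and $d=\Delta-4\sqrt{\Delta\ln n}$, so that $\tau(m,d)=\Theta(\tau(n,\Delta))$. Call $A$ *admissible* if all its row and column sums lie in $[\Delta-8\sqrt{\Delta\ln n},\Delta]$. By the Chernoff bound, this holds with probability $1-o(1)$. Let $\delta$ be the vector of row sums of $A$.

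**Construction.** For admissible $A$, start with the bipartite graph on $U\cup W$ given by $A$. Add two cyclically ordered sets $U'$ and $W'$ of $m$ nodes each.

1. Go through $U$ in order, and join each node to the next nodes of $U'$ in cyclic order until its degree is $\Delta$.
2. Go through $W$ and then $U'$, and join each node to the next nodes of $W'$ in the same way.

The graph is simple because $\Delta\le m$. The second step creates exactly $m\Delta$ edges, so the graph is $\Delta$-regular.

The neighborhood of a node in $U\cup W$ is determined by its row or column of $A$ and one *offset* of $O(\log n)$ bits. The neighborhood of a node in $U'$ is determined by $\delta$.

**Lemma 5.6.** *There is a constant $c>0$ with the following property. Consider an algorithm that runs for polynomially many rounds, may use shared randomness, and may send $O(\log n)$-bit messages between any nodes without capacity limits. If it computes a $(\Delta/2+c\sqrt\Delta)$-orientation with probability $2/3$ on each of the above graphs, then it sends $\Omega(n\tau/\log^2n)$ messages in the worst case.*

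*Proof.* Let $c=\gamma$ be a small constant, to be chosen below. Fix the random bits so that, with probability at least $0.6$, the matrix $A$ is admissible and the algorithm succeeds. Call this event $\mathcal S$.

*The agreement.* On $\mathcal S$, let $M_w$ consist of the messages received by $w$, with their senders and round numbers, and the offset of $w$ if it has one. For an edge $\{u,v\}$ with $u\in U$ and $v\in W$, let $C_{uv}=1$ if it is directed from $u$ to $v$, and $C_{uv}=-1$ otherwise. Outside $\mathcal S$, let every $M_w$ be a special symbol and let $C=A$.

Suppose the algorithm sends at most $\Gamma$ messages. Encoding each $M_w$ by a prefix-free code shows that $\sum_{w\in V}H(M_w)\le km$ for some $k=O((1+\Gamma/n)\log n)$. We thus have an agreement of cost $k$.

Since $\tau\ge\log^{2.5}n$, it suffices to derive a contradiction from $k\le\kappa\,\tau(m,d)/\ell$, where $\kappa$ is a sufficiently small constant. Assume this inequality, and take $Z$, $\widehat C$, and $\mu$ from Lemma 5.5.

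*The added edges.* Let $\Pi\in\{0,\pm1\}^{U\times U'}$ record the directions of the edges between $U$ and $U'$ on $\mathcal S$, and let $\Pi=0$ otherwise. Column $x$ of $\Pi$ is determined by $(\delta,M_x)$. Every row has $O(\sqrt{\Delta\log n})$ nonzero entries.

As for the second term of (3), we estimate the row sums of $\Pi$ from $t=\lfloor\gamma'm/k\rfloor$ random columns. The expected error per row is
$$O\Big(\sqrt{(m/t)\sqrt{\Delta\log n}}\Big)=O(\sqrt{\kappa\Delta}).$$
For small $\gamma'$ and $\kappa$, we can fix a sample whose advice has entropy at most $\gamma m$ and whose expected total error is at most $\gamma m\sqrt\Delta$. Append this advice to $Z$, and let $\nu_u$ be $\mu_u$ plus the estimate for row $u$.

Now $H(Z)\le2\gamma m$, and $(Z,\delta)$ determines $\widehat C$ and $\nu$. With $b_u=\sum_vC_{uv}+\sum_x\Pi_{ux}$, we have
$$\mathrm E\sum_{u\in U}\big|b_u-\langle A_u,\widehat C_u\rangle-\nu_u\big|\le2\gamma m\sqrt\Delta.\tag{4}$$

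*Consequences of success.* On $\mathcal S$, the number $b_u$ is the divergence of the output at $u$. The divergences of all $4m$ nodes sum to zero, and each is at most $2\gamma\sqrt\Delta$. Hence $\sum_{u\in U}|b_u|\le16\gamma m\sqrt\Delta$.

Let $\mathcal Z$ be the set of values of $Z$ that have probability at least $2^{-20\gamma m}$, so that $|\mathcal Z|\le2^{20\gamma m}$. Apply Markov's inequality with factor $10$ to the sum in (4), to $|\widehat C-C|_A$, and to the logarithm of the inverse probability of the value of $Z$. With probability at least $0.3$, the event $\mathcal S$ holds, $Z\in\mathcal Z$, and
$$\sum_u|\langle A_u,\widehat C_u\rangle+\nu_u|\le36\gamma m\sqrt\Delta,\qquad|\widehat C-C|_A\le10\gamma md.$$
In that case we also have
$$\sum_u|\langle A_u,\widehat C_u\rangle|\le\sum_u|b_u|+|\Pi|+2|\widehat C-C|_A\le21\gamma m\Delta.$$
At least half of the rows then satisfy both
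$$|\langle A_u,\widehat C_u\rangle+\nu_u|\le144\gamma\sqrt\Delta\qquad\text{and}\qquad|\langle A_u,\widehat C_u\rangle|\le84\gamma\Delta.\tag{5}$$

*The contradiction.* Condition on any $\delta$ with entries in $[\Delta/2,\Delta]$. The rows of $A$ are then independent, and row $u$ is the indicator of a uniformly random set of $\delta_u\le m/2$ columns. Take any fixed $z\in\mathcal Z$ and the $\widehat C$ and $\nu$ determined by $(z,\delta)$. We do not condition on $Z=z$.

- If $\widehat C_u$ has at least $m/4$ entries of each sign, then $(\langle A_u,\widehat C_u\rangle+\delta_u)/2$ is hypergeometric with variance $\Omega(\Delta)$. By Stirling's formula, it takes each value with probability $O(1/\sqrt\Delta)$. The first condition in (5) has probability $O(\gamma+1/\sqrt\Delta)$, with an absolute constant.
- Otherwise, $\langle A_u,\widehat C_u\rangle$ has a mean of absolute value at least $\Delta/4$ and variance at most $\Delta$. For small $\gamma$, the second condition has probability $O(1/\Delta)$ by Chebyshev's inequality.

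Choose $\gamma$ so that (5) has probability at most $1/100$ in both cases. The probability that half of the rows satisfy (5) is then at most $2^m100^{-m/2}=5^{-m}$. A union bound over $\mathcal Z$ gives $2^{20\gamma m}5^{-m}=o(1)$, which contradicts the lower bound of $0.3$. $\square$

Once we fix a rule for dropping excess messages, Lemma 5.6 applies to the Node-Capacitated Clique, where $O(n\log n)$ messages are sent per round. This gives the final theorem.

**Theorem 5.7.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ divisible by $8$ and all $\Delta$ with $\log^5n\le\Delta\le n/8$. Computing a $(\Delta/2+c\sqrt\Delta)$-orientation of $\Delta$-regular graphs with probability $2/3$ takes*
$$\Omega\left(\frac{\min\{\Delta^{1/2},(n^2/\Delta)^{1/3}\}}{\log^3n}\right)$$
*rounds in the Node-Capacitated Clique. In the Congested Clique, every algorithm for this task with polynomially many rounds sends $\Omega(n\tau/\log^2n)$ messages in the worst case. In particular, both bounds hold for $a$-orientations and for balanced orientations.*

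## 6 Conclusion

We have determined, up to logarithmic factors, the time needed to agree on an $a$-orientation of a regular graph over almost the whole range of degrees. The hardest degree is about $n^{4/5}$, where $\widetilde\Theta(n^{2/5})$ rounds are necessary and sufficient. Lemmas 5.1 to 5.5 apply to any binary edge labeling on which the endpoints agree, so they may also be useful for problems such as splitting a graph into two subgraphs of half the degree.

Several questions remain. We have not optimized the logarithmic factors, and the lower bound does not cover $\Delta>n/8$. An excess outdegree of $c\sqrt\Delta$ is as hard to achieve as a balanced orientation, whereas $O(\sqrt{\Delta\log n})$ is achieved by hashing, and we do not know how the complexity changes in between. Finally, the message lower bound also holds when nodes can communicate only along the edges of $G$. It is open whether $\widetilde O(n\tau)$ messages suffice in that setting.
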